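# A SHORT PROOF OF THE EXACT PARAMETER REGION FOR GENERALIZED OPTIMISTIC GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized optimistic gradient method (GOGD) has a step parameter and a correction parameter. Anonymous (2026) determined which pairs guarantee bounded iterates with square-summable increments and residuals for all $L$-Lipschitz operators with weak-Minty constant $\rho$, where $-1\le\rho L<1$. We give a shorter, self-contained proof of the whole theorem. Expanding two squares gives two scalar inequalities. Eliminating one term between them produces a nonincreasing potential, which is nonnegative by Cauchy–Schwarz. On a planar rotation both inequalities are equalities, and this proves necessity. Neither a computer-generated certificate nor a spectral stability test is needed. We also settle the range $\rho L<-1$, left open in that work: the exact condition there is $\alpha+2\beta<-2\rho$.

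## 1 Introduction

Optimistic-gradient methods look for a zero of an operator $F\colon\mathcal H\to\mathcal H$ on a real Hilbert space, using one new evaluation of $F$ per iteration. Given $\alpha,\beta>0$ and $x_0,x_1\in\mathcal H$, GOGD computes

$$x_{k+1}=x_k-(\alpha+\beta)F(x_k)+\beta F(x_{k-1}),\qquad k\ge1. \tag{1}$$

For Lipschitz operators satisfying a weak-Minty condition, the admissible pairs $(\alpha,\beta)$ were characterized by Anonymous (2026, Theorem 3.2). That proof reaches the boundary of the region three times: through a descent identity for a potential found with computer assistance, through a decomposition showing that the potential is coercive, and through a Schur–Cohn test on a linear example.

We derive both directions from one elementary lemma. It bounds the one-step changes of two energies in terms of $\|F(x_k)\|^2$ and $\|x_k-x_{k-1}\|^2$. A weighted sum of the energies cancels the second quantity, and the sign of the remaining coefficient determines the region. Inside the region, this sum is nonincreasing and nonnegative. Outside it, the equality case of the lemma keeps a trajectory of a rotation from converging to the solution.

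Sections 4–6 contain the complete proof and rely on no cited result. Appendix A treats iterate convergence and the range $\rho L<-1$.

## 2 Related work

Optimistic updates go back to Popov (1980). For bilinear games, Zhang & Yu (2020) found the exact region of (1) by spectral analysis. Under the weak-Minty condition, Böhm (2023), Gorbunov et al. (2023), and Tran-Dinh & Luo (2026) obtained smaller sufficient regions. More recently, Bi (2026) gave a short Lyapunov proof for $0\le\rho<\beta<1/L$ with $\alpha=(\beta-\rho)(1-\beta L)/(1+\beta L)$, a curve strictly inside the exact region. The only earlier proof of the full characterization that we know is that of Anonymous (2026).

Several of our ingredients come from these works:

- The first estimate in Lemma 5.1 is the standard one for the shifted iterate $x_k+\beta F(x_{k-1})$ (Gorbunov et al., 2023, Lemma C.6), followed by the Lipschitz bound.
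- The expansion behind the second estimate appears in Anonymous (2026, proof of Theorem 5.3). There it converts a bound on increments into a bound on residuals, after descent and coercivity have been proved.
- Our counterexample is the rotation used by Anonymous (2026). It already occurs in Pethick et al. (2022, Example 5).

Two general ideas come from stability theory. Combining coupled energy inequalities with positive weights is a small-gain argument. Anagnostides & Panageas (2022) apply a frequency-domain version of it to (1) for strongly monotone cocoercive operators. Deducing instability from a positive, nondecreasing function is the classical method of Lyapunov and Chetaev.

Our contributions are the particular combination of the two estimates, its lower bound in Lemma 5.2, the use of the same estimates for necessity, and Proposition 3.4.

## 3 Main results

We work in the setting of Anonymous (2026).

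**Assumption 3.1.** The operator $F\colon\mathcal H\to\mathcal H$ is $L$-Lipschitz with $L>0$, and it has a zero $x_\star$ for which

$$\langle F(x),x-x_\star\rangle\ge-\rho\|F(x)\|^2\qquad(x\in\mathcal H). \tag{2}$$

For $\rho L<1$, let $\mathcal R_{\rho,L}$ be the set of pairs $(\alpha,\beta)$ with

$$\max\{0,\rho\}<\beta<\frac1L,\qquad 0<\alpha<\Psi_{\rho,L}(\beta):=\frac{2(\beta-\rho)(1-\beta^2L^2)}{1+\beta^2L^2-2\beta\rho L^2}. \tag{3}$$

Call a positive pair $(\alpha,\beta)$ *admissible for* $(\rho,L)$ if

$$\sup_k\|x_k\|<\infty,\qquad \sum_k\|x_{k+1}-x_k\|^2<\infty,\qquad\sum_k\|F(x_k)\|^2<\infty$$

for all real Hilbert spaces, all $F$ satisfying Assumption 3.1 with these constants, and all $x_0,x_1$. Increments and residuals then tend to zero.

**Theorem 3.2** (Anonymous, 2026). *Let $L,\alpha,\beta>0$ and $\rho\in\mathbb R$.*

(a) *If $\rho L<1$, every pair in $\mathcal R_{\rho,L}$ is admissible.*

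(b) *If $-1\le\rho L<1$, no pair outside $\mathcal R_{\rho,L}$ is admissible.*

(c) *If $\rho L\ge1$, no pair is admissible.*

*In* (b) *and* (c)*, even $F(x_k)\to0$ fails for some linear operator on $\mathbb R^2$ satisfying Assumption 3.1 and some initial pair.*

The proof also recovers the results on iterate convergence in Anonymous (2026, Corollary 3.3 and Proposition 3.4). Recall that $F$ is *demiclosed at zero* if $F(z)=0$ whenever $z_n\rightharpoonup z$ and $F(z_n)\to0$.

**Corollary 3.3.** *Let Assumption 3.1 hold with $\rho L<1$, and let $(\alpha,\beta)\in\mathcal R_{\rho,L}$. If $F$ is demiclosed at zero and* (2) *holds at every zero of $F$, then $(x_k)$ converges weakly to a zero. For monotone $L$-Lipschitz operators with a zero, the pairs that guarantee weak convergence to a zero are exactly those in $\mathcal R_{0,L}$.*

Anonymous (2026) leaves open whether part (b) of the theorem extends to $\rho L<-1$. It does not.

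**Proposition 3.4.** *If $\rho L\le-1$, a positive pair is admissible if and only if $\alpha+2\beta<-2\rho$. For $\rho L<-1$, this triangle is strictly larger than $\mathcal R_{\rho,L}$.*

For $\alpha=\beta$, the condition reads $\alpha<2|\rho|/3$. This agrees with the threshold of Anagnostides & Panageas (2022, Theorem 3.5) for strongly monotone, $|\rho|$-cocoercive operators.

## 4 Comparison and parameter identities

The two proofs of Theorem 3.2 use the same information about $F$. Table 1 compares the work that each requires.

Table 1: Steps in the two proofs.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Potential | Six terms, found with computer assistance | Three squared norms, with weights fixed by one cancellation |
| Lower bound | Five-term decomposition checked coefficient by coefficient, with a case analysis for the sign of a multiplier | Cauchy–Schwarz |
| Residual bound | A second, shifted potential | The descent inequality itself |
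| Necessity | Complex characteristic polynomial and the Schur–Cohn criterion | Equality case of Lemma 5.1 |
| $\rho L\ge1$ | Separate root calculation | Endpoint of the same argument |

Replace $F$ by $F(\cdot+x_\star)/L$, the iterates by $x_k-x_\star$, and $(\alpha,\beta,\rho)$ by $(\alpha L,\beta L,\rho L)$. This preserves (1)–(3), so **we assume $L=1$ and $x_\star=0$ through Section 6.** Put

$$s:=1-\beta^2,\qquad q:=s-\alpha\beta,\qquad m:=1+\beta^2-2\beta\rho,\qquad\delta:=2(\beta-\rho)s-\alpha m.$$

Since $m-s=2\beta(\beta-\rho)$, we have

$$\delta=2(\beta-\rho)q-\alpha s,\qquad\beta\delta=qm-s^2. \tag{4}$$

**Proposition 4.1.** *Let $\rho\le1$ and $\alpha,\beta>0$. Then $\delta>0$ if and only if $\rho<1$ and $(\alpha,\beta)\in\mathcal R_{\rho,1}$. In that case, $s>0$, $q>0$, and $qm>s^2$.*

*Proof.* We have $m=(1-\beta)^2+2\beta(1-\rho)\ge0$. Hence $\delta>0$ forces $(\beta-\rho)s>0$, that is, $\rho<\beta<1$. For such $\beta$, both $s$ and $m$ are positive, and $\delta>0$ is the inequality $\alpha<\Psi_{\rho,1}(\beta)$. The remaining claims follow from $qm=s^2+\beta\delta$. □

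## 5 Lyapunov analysis and stationarity

Let Assumption 3.1 hold. Write $F_k:=F(x_k)$ and, for $k\ge1$,

$$y_k:=x_k+\beta F_{k-1},\qquad d_k:=x_k-x_{k-1}.$$

The two energies are

$$P_k:=\|y_k\|^2-\alpha\beta\|F_{k-1}\|^2,\qquad Q_k:=\|d_k\|^2-\alpha\beta\|F_{k-1}\|^2.$$

### 5.1 One-step inequalities

**Lemma 5.1.** *For all $\alpha,\beta>0$ and $k\ge1$,*

$$P_{k+1}-P_k\le\big(\alpha^2-2\alpha(\beta-\rho)\big)\|F_k\|^2+\alpha\beta\|d_k\|^2, \tag{5}$$

$$Q_{k+1}-Q_k\le\alpha^2\|F_k\|^2-q\|d_k\|^2. \tag{6}$$

*Both are equalities if $F$ is an isometry that satisfies* (2) *with equality.*

*Proof.* Let $e:=F_k-F_{k-1}$, so that $y_k=x_k+\beta F_k-\beta e$. By (1), $y_{k+1}=y_k-\alpha F_k$ and $d_{k+1}=-\alpha F_k-\beta e$. Squaring gives

$$\begin{aligned}
\|y_{k+1}\|^2&=\|y_k\|^2-2\alpha\langle F_k,x_k\rangle+(\alpha^2-2\alpha\beta)\|F_k\|^2+2\alpha\beta\langle F_k,e\rangle,\\
\|d_{k+1}\|^2&=\alpha^2\|F_k\|^2+\beta^2\|e\|^2+2\alpha\beta\langle F_k,e\rangle.
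\end{aligned}$$

In both lines, substitute $2\langle F_k,e\rangle=\|F_k\|^2-\|F_{k-1}\|^2+\|e\|^2$. Then apply $-\langle F_k,x_k\rangle\le\rho\|F_k\|^2$ and $\|e\|\le\|d_k\|$. These are the only inequalities used. □

To cancel $\|d_k\|^2$, we weight (5) by $q$ and (6) by $\alpha\beta$. Since $q+\alpha\beta=s$, the resulting potential is

$$U_k:=qP_k+\alpha\beta Q_k=q\|y_k\|^2+\alpha\beta\|d_k\|^2-\alpha\beta s\|F_{k-1}\|^2. \tag{7}$$

Whenever $q>0$, the lemma and (4) give

$$U_{k+1}-U_k\le\big(\alpha^2s-2\alpha(\beta-\rho)q\big)\|F_k\|^2=-\alpha\delta\|F_k\|^2. \tag{8}$$

### 5.2 Positivity

The vector $y_k-d_k=x_{k-1}+\beta F_{k-1}$ involves only one iterate, so the assumptions on $F$ bound its norm directly.

**Lemma 5.2.** *If $\rho<1$ and $(\alpha,\beta)\in\mathcal R_{\rho,1}$, then $U_k\ge0$ for all $k\ge1$.*

*Proof.* By (2) and $\|x\|\ge\|F(x)\|$, every $x$ satisfies $\|x+\beta F(x)\|^2\ge m\|F(x)\|^2$. Taking $x=x_{k-1}$ and applying Cauchy–Schwarz, we get

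$$m\|F_{k-1}\|^2\le\big(\|y_k\|+\|d_k\|\big)^2\le\Big(\frac1q+\frac1{\alpha\beta}\Big)\big(q\|y_k\|^2+\alpha\beta\|d_k\|^2\big).$$

The first factor on the right is $s/(\alpha\beta q)$. As $qm>s^2$, it follows that

$$q\|y_k\|^2+\alpha\beta\|d_k\|^2\ge\frac{\alpha\beta qm}{s}\|F_{k-1}\|^2\ge\alpha\beta s\|F_{k-1}\|^2.\qquad\square$$

### 5.3 Summability and best-iterate bounds

*Proof of Theorem 3.2*(a). Proposition 4.1 gives $q,\delta>0$. Summing (8) and using Lemma 5.2, we obtain

$$\sum_{k\ge1}\|F_k\|^2\le\frac{U_1}{\alpha\delta}. \tag{9}$$

The increments $d_{k+1}=-(\alpha+\beta)F_k+\beta F_{k-1}$ are therefore square summable too. By (7) and $U_k\le U_1$, we have $q\|y_k\|^2\le U_1+\alpha\beta s\|F_{k-1}\|^2$. Thus $(y_k)$ is bounded, and so is $x_k=y_k-\beta F_{k-1}$. □

Inequality (9) also gives the best-iterate bound $\min_{1\le k\le N}\|F_k\|^2\le U_1/(\alpha\delta N)$.

## 6 Sharpness via a planar rotation

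*Proof of Theorem 3.2*(b) *and* (c). Condition (2) weakens as $\rho$ grows, so for (c) it suffices to treat $\rho=1$. By Proposition 4.1, both parts then reduce to the case $-1\le\rho\le1$ and $\delta\le0$.

Let $F$ be the rotation of $\mathbb R^2$ through the angle $\arccos(-\rho)$. It is an isometry with $\langle F(x),x\rangle=-\rho\|F(x)\|^2$. Hence it satisfies Assumption 3.1, and (5), (6), and (8) are equalities. Start from $x_0=0$ and a unit vector $x_1$, so that $P_1=Q_1=1$.

- If $q\le0$, equality in (6) gives $Q_k\ge Q_1=1$ for all $k$.
- If $q>0$, equality in (8) gives $U_k\ge U_1=q+\alpha\beta>0$ for all $k$.

Since $\|x_k\|=\|F_k\|$, convergence $F_k\to0$ would force both $Q_k\to0$ and $U_k\to0$. Therefore $F_k\not\to0$. □

## 7 Conclusion

The exact parameter region of GOGD follows from the two inequalities of Lemma 5.1. Together with Cauchy–Schwarz they give sufficiency, and their equality case gives necessity. With Proposition 3.4, the admissible pairs are now determined for every $\rho\in\mathbb R$. We have not revisited the separate last-iterate rates that Anonymous (2026) proves under co-hypomonotonicity.

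## AI use statement

This paper was written by an AI system. Its proofs have not been checked with a proof assistant.

## A Additional proofs

Neither proof below is needed for Theorem 3.2.

### A.1 Proof of Corollary 3.3

We use two standard facts from Bauschke & Combettes (2017):

- Opial's lemma (Lemma 2.47): if $C\neq\emptyset$ contains every weak sequential cluster point of $(x_k)$, and $\|x_k-z\|$ converges for each $z\in C$, then $(x_k)$ converges weakly to a point of $C$.
- A continuous monotone operator on $\mathcal H$ is demiclosed at zero (Corollary 20.28 and Proposition 20.38(ii)).

Normalize as in Section 4, with any chosen zero at the origin. The sequence $(U_k)$ is nonincreasing and nonnegative, so it converges. Since $(x_k)$ is bounded and $d_k,F_k\to0$, equation (7) gives $U_k-q\|x_k\|^2\to0$. Thus the distance from $x_k$ to each zero converges. Demiclosedness makes every weak cluster point a zero, and Opial's lemma applies.

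A monotone Lipschitz operator with a zero satisfies these hypotheses with $\rho=0$. For a pair outside $\mathcal R_{0,L}$, the example in Section 6 is a scaled rotation through $\pi/2$. It is monotone, and the trajectory constructed there does not converge to its only zero. □

### A.2 Proof of Proposition 3.4

Suppose that $\alpha+2\beta<-2\rho$, and translate so that $x_\star=0$. With $y_k$ as in Section 5,

$$\|y_{k+1}\|^2=\|y_k\|^2-2\alpha\langle F_k,x_k\rangle-2\alpha\beta\langle F_k,F_{k-1}\rangle+\alpha^2\|F_k\|^2.$$

Applying (2) and $-2\langle F_k,F_{k-1}\rangle\le\|F_k\|^2+\|F_{k-1}\|^2$ gives

$$\|y_{k+1}\|^2+\alpha\beta\|F_k\|^2\le\|y_k\|^2+\alpha\beta\|F_{k-1}\|^2+\alpha(\alpha+2\beta+2\rho)\|F_k\|^2.$$

The last coefficient is negative, so $(y_k)$ is bounded and $\sum_k\|F_k\|^2<\infty$. Admissibility follows as in Section 5.3.

Conversely, let $L':=-1/\rho\le L$. Every $L'$-Lipschitz operator is $L$-Lipschitz, so a pair admissible for $(\rho,L)$ is admissible for $(\rho,L')$. Since $\rho L'=-1$, Theorem 3.2(b) yields

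$$\alpha<\Psi_{\rho,L'}(\beta)=\frac{2(\beta+1/L')(1-\beta^2L'^2)}{(1+\beta L')^2}=-2\rho-2\beta.$$

Finally, the triangle contains $\mathcal R_{\rho,L}$ by Theorem 3.2(a). If $\rho L<-1$, it also contains pairs with $1/L\le\beta<-\rho$, which lie outside $\mathcal R_{\rho,L}$. □
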